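# Sharp Rates for Sparse Tensor Train Approximation of a One-Dimensional Parametric Diffusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether tensor trains (TT) with sparse components approximate a quantity of interest at a higher rate than sparse polynomials. We answer this for the compliance of a uniformly elliptic diffusion problem on an interval. The source is a positive polynomial, and the coefficient is an infinite cosine series with independent uniform parameters and amplitudes of order $m^{-\eta}$, $\eta>1$. Up to subpolynomial factors, the best $L^2$ rate in the number of stored coefficients is $\eta-\frac12$ for Legendre expansions, $\eta-\frac13$ for dense trains, and $\min\{\frac{3\eta-1}2,\eta+\frac32\}$ for trains with sparse components. The best rate in the maximal TT rank is $3\eta-1$. No reordering of the parameters improves these rates, and no binary dimension tree improves the dense one. The results concern approximability and do not provide a sampling algorithm.

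## 1. Introduction

Sparse polynomials and low-rank tensors are two standard representations for functions of many parameters. A tensor train with sparse components contains both as special cases. We show that for a common test problem this combination has a strictly higher algebraic rate than either ingredient, and we determine all three rates.

### 1.1. Motivation

Eigel, Trunschke and Wrischnig [10] approximate quantities of interest (QoIs) of affine parametric diffusion equations by a multilevel method built on the sparse trains of [16]. The tensor format serves there as a data structure, and the approximation rates are inherited from weighted sparse polynomials.

A train with few nonzero entries can, however, represent a polynomial with very many terms. This raises a question about the test problem of [10]: *how many numbers must a sparse train store to approximate its QoI, and is this fewer than for a sparse polynomial or a dense train?*

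The answer is governed by cubic interactions. For a cosine expansion, the QoI contains about $K^2$ terms $y_iy_jy_{i+j}$ with $i,j\asymp K$. Each has size $K^{-3\eta}$, so together they have norm $K^{1-3\eta}$. Resolving them requires about $K$ components of rank $K$. This costs $K^3$ numbers with dense components and $K^2$ with sparse ones. Interactions of higher order slow down polynomial approximation further, but we prove that they do not change the exponents for trains.

### 1.2. Related work and contributions

For amplitudes of order $m^{-\eta}$, best $n$-term Legendre approximation of the solution, and hence of every bounded linear QoI, converges at any rate below $\eta-\frac12$ [7]. Better rates are available for locally supported expansions [4].

Bachmayr, Cohen and Dahmen [3] compare sparse and low-rank approximations of the solution field. They give examples in both directions, including problems with infinitely many parameters where separating space from parameters gains nothing over the Legendre expansion. Gains for finitely many parameters are proved in [2]. The hybrid format of [5] accordingly uses low ranks for the leading parameters and sparse polynomials for the tail. Upper bounds for TT ranks in weighted Sobolev spaces are given in [13].

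The distinction between dense and sparse storage of components is studied in [1]; see also [11, 12]. The explicit solution formula in one dimension was used for tensor approximation in [9]. We are not aware of earlier matching algebraic rates for TT approximation of a QoI in an infinite trigonometric expansion.

Our construction uses two known devices: exponential sums [6], and the encoding of translation-invariant pair interactions in matrix products [8].

There are three contributions.

1. **General storage estimates.** We show that a level hierarchy of sparse trains retains its rate under products and reciprocals. We also derive lower bounds, valid for every ordering, from two conditions on the Legendre coefficients.
2. **Application to the diffusion problem.** We verify these assumptions in one spatial dimension and obtain the exact exponents of Theorem 1. In particular, passing from the solution to the QoI does not raise the polynomial rate above $\eta-\frac12$, while both TT formats exceed it.
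3. **Consequences for the multilevel method.** The sparse model class of [10] cannot attain the higher rates. For $\eta=2$, only sparse trains, among the three formats, reach accuracy $h^2$ with fewer coefficients than a finite element vector on a mesh of width $h\to0$.

## 2. Setting

Let $U=[-1,1]^{\mathbb N}$ carry the uniform product measure $\mu$, and write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. Put $[M]=\{1,\dots,M\}$ and $\phi_m(x)=\cos(\pi mx)$. On $D=(0,1)$ we consider

$$
-(au')'=f,\qquad u(0)=u(1)=0,\qquad a(x,y)=a_0+\sum_{m\ge1}\gamma_my_m\phi_m(x).
$$

Throughout, $a_0$ is a constant, and we assume

$$
\eta>1,\qquad 0<\gamma_m\asymp m^{-\eta},\qquad a_0>\sum_m\gamma_m,\qquad f\text{ is a polynomial with }f>0\text{ on }[0,1]. \tag{1}
$$

The QoI is the compliance $g(y)=\int_Dfu(\cdot,y)\,dx$. For $\gamma_m=m^{-2}$ and constant $f$, this is the test problem of [10, Section 5], up to scaling and before truncation to six parameters.

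Let $F(x)=\int_0^xf$. Integrating the equation gives $au'=\xi-F$, and therefore

$$
g=I_2-\frac{I_1^2}{I_0},\qquad \xi=\frac{I_1}{I_0},\qquad I_j=\int_D\frac{F^j}{a}\,dx. \tag{2}
$$

We write $L_\nu$ for the orthonormal product Legendre polynomials, $\hat v_\nu$ for the coefficients of $v$, and $e_m$ for the unit multi-indices. For $S\subset\mathbb N$, let $\operatorname{rank}_S(v)$ be the rank of $\hat v$ as a matrix with row index $\nu|_S$ and column index $\nu|_{\mathbb N\setminus S}$.

A *train* of length $M$ is a representation

$$
v(y)=G_1(y_{\varpi(1)})\cdots G_M(y_{\varpi(M)}),\qquad G_m(t)=\sum_{k=0}^{d_m-1}G_m[k]L_k(t),\qquad G_m[k]\in\mathbb R^{r_{m-1}\times r_m},
$$

where $r_0=r_M=1$ and $\varpi$ is a permutation of $[M]$. The *natural order* is $\varpi=\mathrm{id}$.

Among all $v$ with $\|g-v\|_2\le\varepsilon$, and all their representations, we minimise four quantities:

- $n_{\rm poly}(\varepsilon)$ is the least number of nonzero Legendre coefficients;
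- $n_{\rm dense}(\varepsilon)$ is the least value of $\sum_mr_{m-1}d_mr_m$;
- $n_{\rm sparse}(\varepsilon)$ is the least total number of nonzero entries of the matrices $G_m[k]$;
- $n_{\rm rank}(\varepsilon)$ is the least value of $\max_mr_m$.

**Theorem 1.** *Assume (1). As $\varepsilon\to0$, we have $n_\bullet(\varepsilon)=\varepsilon^{-1/s_\bullet+o(1)}$ with*

$$
s_{\rm poly}=\eta-\tfrac12,\qquad s_{\rm dense}=\eta-\tfrac13,\qquad s_{\rm sparse}=\min\Big\{\tfrac{3\eta-1}{2},\ \eta+\tfrac32\Big\},\qquad s_{\rm rank}=3\eta-1 .
$$

*The three upper bounds for trains are attained simultaneously in the natural order. The three lower bounds for trains hold with a constant in place of $\varepsilon^{o(1)}$. The dense lower bound also holds for the hierarchical tensor format on every binary dimension tree.*

In the last statement, the tree has leaves $1,\dots,M$. An interior node $t\subset[M]$ with children $t',t''$ stores a full array with at least $\operatorname{rank}_t(v)\operatorname{rank}_{t'}(v)\operatorname{rank}_{t''}(v)$ entries.

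## 3. Storage estimates for general functions

This section does not use the differential equation. We state four assumptions and derive their consequences. They are verified in Section 4.

### 3.1. Upper bounds

Fix a length $M$ and the natural order. No constant in this subsection depends on $M$. For $K\ge1$, define the rank profile

$$
\lambda_m(K)=\min\big\{K,\max\{1,K^2/m\}\big\}.
$$

**Definition 2.** For $K,c\ge1$, let $\mathcal T(K,c)$ be the set of polynomials that have a train with the following properties.

1. For all $m$, we have $r_m\le c\lambda_m(K)$ and $d_m\le c$.
2. For $m\notin\{1,2,4,8,\dots\}$, every row of the polynomial matrix $G_m$ has at most $c$ nonzero entries.

Since $\sum_m\lambda_m(K)^2\lesssim K^3+M$ and $\sum_m\lambda_m(K)\lesssim K^2\log(2K)+M$, such a train satisfies

$$
\max_mr_m\le cK,\qquad \text{dense size}\lesssim c^3(K^3+M),\qquad \text{nonzeros}\lesssim c^3\big(K^2\log(2KM)+M\big). \tag{3}
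$$

We describe trains by their *states* $\Phi_m=G_1\cdots G_m$, which obey $\Phi_m=\Phi_{m-1}G_m$. The second property says that each entry of $\Phi_{m-1}$ feeds into at most $c$ entries of $\Phi_m$.

**Lemma 3.** *Let $v\in\mathcal T(K,c)$, $v'\in\mathcal T(K',c')$ and $k\ge1$. Then*

- *(a) $v+v'\in\mathcal T(\max\{K,K'\},c+c')$;*
- *(b) $vv'\in\mathcal T(KK',cc')$;*
- *(c) $v^k\in\mathcal T(\max\{1,K/k\}^k,(12c)^k)$;*
- *(d) $v^k\in\mathcal T(1,(k+1)^{cK})$.*

The proof is in Appendix A. The saving $k^{-k}$ in (c) will compensate for the growth of high moments.

We consider functions $I$ on $[-1,1]^M$ with approximations $I^{(\ell)}$, $\ell\ge1$, that satisfy the following for some $A\ge1$.

**(B1)** $I^{(\ell)}\in\mathcal T(2^\ell,A\ell^3)$.

**(B2)** $\|I\|_\infty\le A$, and for all $2\le q<\infty$,

$$
\|I-I^{(\ell)}\|_q\le Aq^2\ell^\eta2^{(1-3\eta)\ell},\qquad \|I-I^{(\ell)}\|_\infty\le A2^{(1-\eta)\ell}.
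$$

Products multiply ranks, so inserting the level $\ell$ approximations directly into (2) would lose the rate. The next theorem avoids this loss.

**Theorem 4.** *Let $I_0,I_1,I_2$ satisfy (B1) and (B2), and let $I_0\ge1/A$. For all $s\in(2,3\eta-1)$, $\theta\in(0,1)$ and $K\ge1$, there is $v\in\mathcal T(K,CK^{2s\theta})$ with*

$$
\|I_2-I_1^2/I_0-v\|_2\le CK^{-s(1-\theta)}.
$$

*The constant $C$ depends only on $A,\eta,s,\theta$.*

*Proof.* Call a series $\sum_\iota v_\iota$ *$q$-admissible* if there are $\sigma_\iota\in(0,1]$ with

$$
\sum_\iota\sigma_\iota^\theta\le C,\qquad \|v_\iota\|_q\le C\sigma_\iota,\qquad v_\iota\in\mathcal T(\sigma_\iota^{-1/s},C\sigma_\iota^{-\theta}).
$$

It suffices to find a $2$-admissible series for $I_2-I_1^2/I_0$. Indeed, at most $CK^{s\theta}$ terms have $\sigma_\iota\ge K^{-s}$. Their sum lies in $\mathcal T(K,C^2K^{2s\theta})$ by Lemma 3(a). The other terms have total norm at most $C^2K^{-s(1-\theta)}$.

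By Hölder's inequality and Lemma 3(b), the product of three $6$-admissible series is $2$-admissible. Each $I\in\{I_0,I_1,I_2\}$ has the $6$-admissible series

$$
I=\sum_{\ell\ge1}\Delta_\ell I,\qquad \Delta_\ell I=I^{(\ell)}-I^{(\ell-1)},\qquad I^{(0)}=0,
$$

with $\sigma_\ell=2^{-s\ell}$. It remains to find a $6$-admissible series for $1/I_0$.

*Expansion of the reciprocal.* Fix $\tau\in(0,1)$ with $\tau^2>1-A^{-2}$, and fix $0<\kappa<\min\{\eta-1,\,3\eta-1-s\}$. Write

$$
1-I_0/A=H+\sum_{\ell>\ell_0}V_\ell,\qquad H=1-I_0^{(\ell_0)}/A,\qquad V_\ell=-\Delta_\ell I_0/A\in\mathcal T(2^\ell,2A\ell^3).
$$

Choose $\ell_0$ so large that

$$
\|H\|_\infty+\sum_{\ell>\ell_0}\|V_\ell\|_\infty\le\tau^2,\qquad \sum_{\ell>\ell_0}\ell^{-2}\le1-\tau,\qquad 24A\ell^3\le2^{\theta\kappa\ell}\quad(\ell>\ell_0), \tag{4}
$$

and that, for all $\ell>\ell_0$ and $k\ge1$,

$$
\ell^2\|V_\ell\|_{6\ell^2k}\le2^{-\kappa\ell}\min\{1,k2^{-\ell}\}^s. \tag{5}
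$$

To see that (5) can be achieved, use (B2). For $k\le2^\ell$, its left side is $O(\ell^{6+\eta}k^22^{(1-3\eta)\ell})$, and $k^2\le k^s$. For $k>2^\ell$, its left side is $O(\ell^22^{(1-\eta)\ell})$.

The geometric series and the multinomial theorem give

$$
\frac A{I_0}=\sum_{\mathbf k}v_{\mathbf k},\qquad v_{\mathbf k}=\frac{|\mathbf k|!}{\mathbf k!}H^{k_0}\prod_{\ell>\ell_0}V_\ell^{k_\ell}.
$$

The sum runs over finitely supported $\mathbf k=(k_0,(k_\ell)_{\ell>\ell_0})$ and converges absolutely in $L^\infty$.

*Size of the terms.* Since $\tau+\sum_{\ell>\ell_0}\ell^{-2}\le1$, the multinomial theorem gives $|\mathbf k|!/\mathbf k!\le\tau^{-k_0}\prod_\ell\ell^{2k_\ell}$. Hölder's inequality with exponents $6\ell^2$, together with (5), yields

$$
\|v_{\mathbf k}\|_6\le\sigma_{\mathbf k}:=\tau^{k_0}\prod_{\ell>\ell_0,\ k_\ell\ge1}\Big(2^{-\kappa\ell}\min\{1,k_\ell2^{-\ell}\}^s\Big)^{k_\ell}.
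$$

Moreover,

$$
\sum_{\mathbf k}\sigma_{\mathbf k}^\theta\le(1-\tau^\theta)^{-1}\prod_{\ell\ge1}(1-2^{-\theta\kappa\ell})^{-1}<\infty .
$$

*Structure of the terms.* Lemma 3(d) bounds the second parameter of $H^{k_0}$ by a fixed power of $k_0+1$. Hence $H^{k_0}\in\mathcal T(1,C\tau^{-\theta k_0})$. Lemma 3(c) and (4) give

$$
V_\ell^k\in\mathcal T\big(\max\{1,2^\ell/k\}^k,\ 2^{\theta\kappa\ell k}\big).
$$

By Lemma 3(b), $v_{\mathbf k}\in\mathcal T(\sigma_{\mathbf k}^{-1/s},C\sigma_{\mathbf k}^{-\theta})$. ∎

### 3.2. Lower bounds

For distinct indices $m_0,\dots,m_k$, define the normalised coefficient

$$
\Gamma_v(m_0,\dots,m_k)=\hat v_{e_{m_0}+\dots+e_{m_k}}\prod_{i=0}^k\frac{-\sqrt3}{\gamma_{m_i}}.
$$

It is symmetric in its arguments. We make two assumptions on $g\in L^2(\mu)$.

**(B3)** For every $k\ge2$ there are $c_k,K_k>0$ such that, for all distinct $m_1,\dots,m_k>K_k$,

$$
\Gamma_g(m_1+\dots+m_k,\,m_1,\dots,m_k)\ge c_k .
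$$

**(B4)** There is $B>0$ with $\sum_{m_0\notin\{m_1,m_2\}}\Gamma_g(m_0,m_1,m_2)^2\le B^2$ for all $m_1\ne m_2$.

For an integer $K>K_2$, let $\Lambda=\{K+1,\dots,2K\}$. The *weight* of $S\subset\mathbb N$ is $\operatorname{wt}(S)=|S\cap\Lambda|$.

**Lemma 5.** *Assume (B3) and (B4). There are $c_*,c^*>0$, independent of $K$, with the following property. If $S_1,S_2,\dots$ are pairwise disjoint, $\operatorname{wt}(S_l)\le K/2$, and $\operatorname{rank}_{S_l}(v)\le c_*\operatorname{wt}(S_l)$ for all $l$, then*

$$
\|g-v\|_2^2\ge c^*K^{1-6\eta}\sum_l\operatorname{wt}(S_l).
$$

*Proof.* Consider one set $S$, with weight $p\ge1$ and $r=\operatorname{rank}_S(v)$. For $2K<j\le4K$, define three matrices with rows $i\in\Lambda\cap S$ and columns $i'\in\Lambda\setminus S$:

$$
X_j=\big(\Gamma_g(j,i,i')\big),\qquad Y_j=\big(\Gamma_v(j,i,i')\big),\qquad N_j=\big(\mathbf 1_{i+i'=j}\big).
$$

Whether or not $j\in S$, the matrix $Y_j$ is a submatrix of the matricisation of $\hat v$, up to row and column scaling. Thus $\operatorname{rank}Y_j\le r$.

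By (B4), $\|X_j\|_F\le B\sqrt p$. The matrix $N_j$ has at most one nonzero entry in each row and column. Its spectral norm is therefore at most $1$, and $\|N_j\|_F\le\sqrt p$.

Let $\Pi_j$ be the orthogonal projector onto the range of $Y_j$. Then

$$
\langle X_j,N_j\rangle=\langle(1-\Pi_j)(X_j-Y_j),N_j\rangle+\langle X_j,\Pi_jN_j\rangle\le\sqrt p\,\|X_j-Y_j\|_F+B\sqrt{pr}.
$$

Each of the $p(K-p)$ pairs $(i,i')$ occurs in exactly one $N_j$. Summing over $j$ and using (B3), we obtain

$$
\frac{c_2pK}2\le\sqrt{2Kp}\,\Big(\sum_j\|X_j-Y_j\|_F^2\Big)^{1/2}+2KB\sqrt{pr}.
$$

For $r\le c_*p$ with $c_*=(c_2/(8B))^2$, it follows that $\sum_j\|X_j-Y_j\|_F^2\ge c_2^2pK/32$.

Finally, $(\gamma_j\gamma_i\gamma_{i'})^2\gtrsim K^{-6\eta}$, and each multi-index $e_j+e_i+e_{i'}$ is used by at most two of the sets $S_l$. Parseval's identity completes the proof. ∎

**Theorem 6.** *Assume (B3) and (B4). Let $\varepsilon$ be sufficiently small, let $\|g-v\|_2\le\varepsilon$, and put $K_\varepsilon=\varepsilon^{-1/(3\eta-1)}$.*

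1. *For every fixed $k\ge2$, the function $v$ has $\gtrsim_k\varepsilon^{-1/(\eta-1/2+\eta/k)}$ nonzero Legendre coefficients.*
2. *Every train for $v$, in any order, has $\gtrsim K_\varepsilon$ consecutive components with $\gtrsim K_\varepsilon$ nonzero columns each.*
3. *Every hierarchical representation of $v$ on a binary tree has dense size $\gtrsim K_\varepsilon^3$.*

*Proof.* (1) Apply (B3) to all $k$-element subsets of $\Lambda$. For large $K$, this gives $\binom Kk$ distinct coefficients of $g$ with modulus $\gtrsim_kK^{-(k+1)\eta}$. A function with at most $\frac12\binom Kk$ terms has error $\gtrsim_kK^{k/2-(k+1)\eta}$. Take the largest $K$ for which this bound exceeds $\varepsilon$.

For (2) and (3), take $K=\lfloor c'K_\varepsilon\rfloor$ with a small constant $c'>0$. The case $k=2$ of the preceding argument shows that $v$ depends on some variable with index above $2K$. Hence $\Lambda\subset[M]$.

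Call a set $S$ of weight at most $K/2$ *deficient* if $\operatorname{rank}_S(v)\le c_*\operatorname{wt}(S)$. For small $c'$, Lemma 5 gives:

$$
\text{every disjoint family of deficient sets has total weight below }K/32. \tag{6}
$$

(2) The weight of $S_m=\varpi([m])$ grows from $0$ to $K$ in steps of at most one. It lies in $[K/4,K/2]$ for at least $K/4-1$ consecutive values of $m$. For these values, (6) gives $\operatorname{rank}_{S_m}(v)>c_*K/4$. This rank is at most the number of nonzero columns of $G_m$.

(3) Descend from the root, always choosing a child of maximal weight. Each step at most halves the weight. Consider the nodes on this path with weight in $(K/8,K/2]$. The first has weight above $K/4$, and the chosen child of the last has weight in $(K/16,K/8]$.

By (6), these nodes and their chosen children all have rank at least $c_*K/16$. Their other children are pairwise disjoint and have total weight above $K/8$. By (6) again, the ranks of these other children sum to at least $c_*K/16$. The arrays at the nodes considered therefore have at least $(c_*K/16)^3$ entries in total. ∎

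## 4. Application to the diffusion problem

We verify (B1) and (B2) for $I=\int_Dh/a$, where $h$ is any fixed polynomial. We then verify (B3) and (B4) for $g$ and bound the required length of the train. Constants may depend on the data in (1) and on $h$.

### 4.1. General definitions

Let $\mathcal C_J=\operatorname{span}\{\phi_0,\dots,\phi_J\}$. For $w\in L^2(D)$, write $\tilde w(i)=\int_Dw\phi_i$ for $i\ge0$, so that $\|\tilde w\|_{\ell^2}\le\|w\|_{L^2(D)}$. Let $a_{\le j}$ be the coefficient truncated after $j$ parameters. All truncations take values in a fixed compact interval $[a_-,a_+]\subset(0,\infty)$.

Let $0<\delta\le\frac12$. By analyticity, there are polynomials $p_1,p_2,p_3$ of degree at most $n$, where $1\le n\lesssim\log(1/\delta)$, such that $|p_k(t)-t^{-k}|\le\delta$ on $[a_-,a_+]$.

Given integers $J,K\ge0$, put $j=\min\{K,\lfloor J/n\rfloor\}$ and $\psi=p_k(a_{\le j})$. Since $\|a_{\le K}-a_{\le j}\|_{L^2(D)}\lesssim(\lfloor J/n\rfloor+1)^{1/2-\eta}$, we have, uniformly in $y$,

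$$
\psi\in\mathcal C_J,\qquad \|\psi\|_{L^\infty(D)}\lesssim1,\qquad \|a_{\le K}^{-k}-\psi\|_{L^2(D)}\lesssim\delta+\Big(\frac n{J+1}\Big)^{\eta-1/2}. \tag{7}
$$

The cosine coefficients of $h$ generally decay only like $i^{-2}$. We represent this tail by geometric sequences.

**Lemma 7.** *There are a set $Z\subset(-1,1)\setminus\{0\}$ with $|Z|\lesssim\log^2(1/\delta)$ and a function $h_\delta$ with $\|h-h_\delta\|_{L^2(D)}\le\delta$, such that $(\tilde h_\delta(i))_{i\ge1}$ is a linear combination of the sequences $(z^i)_{i\ge1}$, $z\in Z$.*

The proof is in Appendix B.

Let $E_J\subset\ell^2(\mathbb N_0)$ have as its basis the unit sequences $\chi_0,\dots,\chi_J$ and the geometric sequences $(z^i)_{i\ge0}$, $z\in Z$. Let $P_J$ be the orthogonal projector onto $E_J$. The identity $2\phi_i\phi_j=\phi_{i+j}+\phi_{|i-j|}$ shows that

$$
\widetilde{h_\delta\psi}\in E_J\qquad\text{for all }\psi\in\mathcal C_J. \tag{8}
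$$

### 4.2. Definition of the level approximations

In Sections 4.2–4.4 we fix $M$ and set $y_m=0$ for $m>M$. All constants are independent of $M$.

For $\ell\ge1$, put $K=2^\ell$ and $\delta=K^{-3\eta}$. Then $n\lesssim\ell$ and $|Z|\lesssim\ell^2$. Define $w_k=h_\delta\,p_k(a_{\le K})$. By (7) and (8),

$$
\tilde w_k\in E_{nK},\qquad \|w_k-ha_{\le K}^{-k}\|_{L^2(D)}\lesssim\delta,\qquad \|(1-P_J)\tilde w_3\|_{\ell^2}\lesssim\delta+\Big(\frac n{J+1}\Big)^{\eta-1/2}. \tag{9}
$$

Split the indices $m>K$ into the blocks $(Q,2Q]$, $Q=K,2K,4K,\dots,K^2/2$, and the final block $(K^2,\infty)$. Set $J(m)=K^2/Q$ on $(Q,2Q]$ and $J(m)=0$ on the final block. Then $J(m)+1\ge K^2/m$.

With $\beta_m=\gamma_my_m$ and all summation indices in $(K,M]$, define

$$
\begin{aligned}
I^{(\ell)}={}&\tilde w_1(0)-\sum_m\beta_m\tilde w_2(m)+\frac12\tilde w_3(0)\sum_m\beta_m^2\\
&+\sum_{m<m'}\beta_m\beta_{m'}\,(P_{J(m)}\tilde w_3)(m'-m)+\frac12\sum_{m,m'}\beta_m\beta_{m'}\,(P_K\tilde w_3)(m+m').
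\end{aligned} \tag{10}
$$

We call the last two sums the *Toeplitz term* and the *Hankel term*. Without the projectors, (10) equals $\int_D(w_1-w_2b+w_3b^2)$, where $b=a-a_{\le K}$.

### 4.3. Proof of assumption (B1)

Split the Toeplitz term according to the block containing $m$. Then (10) has $O(\ell)$ summands. By Lemma 3(a), it suffices to show that each lies in $\mathcal T(K,C\ell^2)$. In each case we give states such that the summand is a linear combination of the entries of the last state. That combination is absorbed into $G_M$.

*The variables $m\le K$.* Choose distinct points $x_0,\dots,x_{nK}\in[0,1]$, and use the state

$$
\big(a_{\le m}(x_i)^j\big)_{0\le i\le nK,\ 0\le j\le n}.
$$

It has $O(\ell^2K)$ entries, and $\lambda_m(K)=K$ in this range. By the binomial theorem, each entry feeds into at most $n+1$ entries of the next state, with coefficients of degree at most $n$ in the new variable.

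The function $p_k(a_{\le K})\in\mathcal C_{nK}$ is determined linearly by its values at the points $x_i$. Hence every linear functional of $w_k$ is a fixed linear combination of the entries of the state at $\min\{K,M\}$. If $M\le K$, only $\tilde w_1(0)$ occurs in (10), and we are done.

Otherwise, note that $G_K$ may be dense because $K$ is a power of two. We may therefore replace the state at $K$ by any list of $O(\ell^2K)$ such functionals. This provides the initial values for the recursions below, all of which have degree at most two in the new variable.

*The Toeplitz term.* Represent elements of $E_J$ by their coordinates in the given basis. The left shift $(\mathsf S\rho)(i)=\rho(i+1)$ sends $\chi_0$ to $0$ and $\chi_i$ to $\chi_{i-1}$, and it rescales each geometric sequence. Under $\mathsf S$, each coordinate thus feeds into at most one coordinate. After $J+1$ shifts, only the geometric coordinates remain.

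Fix a block $\mathcal B$ with parameter $J$, and let $\zeta=P_J\tilde w_3$. Starting from $\rho_K=0$ and $\Sigma_K=0$, use the state $(\zeta,\rho_m,\Sigma_m)$ with

$$
\Sigma_m=\Sigma_{m-1}+\beta_m\rho_{m-1}(1),\qquad \rho_m=\mathsf S\rho_{m-1}+\mathbf 1_{\mathcal B}(m)\beta_m\zeta. \tag{11}
$$

Then $\rho_{m-1}(1)=\sum_{j<m,\,j\in\mathcal B}\beta_j\zeta(m-j)$, so $\Sigma_M$ is the required summand. Each coordinate feeds into at most two coordinates.

Let $\mathcal B=(Q,2Q]$. For $m\le4Q$, the state has $O(J+\ell^2)$ entries, and $J=K^2/Q\le4\lambda_m(K)$. For $m>4Q$, we discard $\zeta$. Since $J\le Q$, only the geometric coordinates of $\rho_m$ are then left, so the state has $O(\ell^2)$ entries. For the final block, $J=0$, and the state always has $O(\ell^2)$ entries.

*The linear term.* Use (11) with $\zeta=0$ and $\rho_K=\mathsf S^K\tilde w_2$, so that $\rho_m=\mathsf S^m\tilde w_2$. For $m\le nK$, the state has $O(nK+\ell^2)$ entries, and $nK\le n^2\lambda_m(K)$. For $m>nK$, it has $O(\ell^2)$ entries by (9).

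*The remaining terms.* The first and third terms of (10) need states of length one and two. Since $m+m'>K$, the Hankel term has the form

$$
\sum_{z\in Z}\alpha_z\Big(\sum_m\beta_mz^m\Big)^2,
$$

where each $\alpha_z$ is a linear functional of $w_3$. Use the $3|Z|$ entries $\alpha_z(\sum_{K<j\le m}\beta_jz^j)^i$, $i=0,1,2$. This proves (B1).

### 4.4. Proof of assumption (B2)

For a $C^1$ function $\Psi$ of independent standard Gaussian variables and $q\ge2$, the Maurey–Pisier inequality [15, Theorem 2.2] gives

$$
\|\Psi-\mathbb E\Psi\|_q\le C\sqrt q\,\big\||\nabla\Psi|\big\|_q \tag{12}
$$

with a universal constant. A uniform variable is a smooth Lipschitz function of a Gaussian one, so (12) also holds on cubes.

Applying (12) to linear forms, and then to quadratic forms together with Minkowski's inequality, gives

$$
\sup_x\|b(x,\cdot)\|_q\lesssim\sqrt q\,K^{1/2-\eta},\qquad \|y^\intercal Xy\|_q\lesssim|\operatorname{tr}X|+q\|X\|_F. \tag{13}
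$$

We use these estimates with $y_1,\dots,y_K$ fixed. All bounds below are uniform in those variables.

*The Taylor remainder.* We have

$$
\frac1a=\frac1{a_{\le K}}-\frac b{a_{\le K}^2}+\frac{b^2}{a_{\le K}^3}-\frac{b^3}{a_{\le K}^4}+\frac{b^4}{a_{\le K}^4\,a}.
$$

Together with (9), this gives

$$
I-\int_D(w_1-w_2b+w_3b^2)=-T+O\Big(\delta+\int_Db^4\Big),\qquad T=\int_Dha_{\le K}^{-4}b^3. \tag{14}
$$

By (13) and $\eta>1$, we have $\|\int_Db^4\|_q\lesssim q^2K^{2-4\eta}\le q^2K^{1-3\eta}$.

The function $T$ is odd in $(y_m)_{m>K}$, so it has mean zero. Bessel's inequality gives

$$
|\nabla T|^2=9\sum_{m>K}\gamma_m^2\Big|\int_Dha_{\le K}^{-4}b^2\phi_m\Big|^2\lesssim K^{-2\eta}\int_Db^4.
$$

By (12) and (13), $\|T\|_q\lesssim q^{3/2}K^{1-3\eta}$.

*The projectors.* Inserting the projectors in the Toeplitz term changes it by a quadratic form with zero diagonal. By (9), its squared Frobenius norm is at most a constant times

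$$
\sum_{m>K}m^{-4\eta}\Big(\delta^2+\Big(\frac{nm}{K^2}\Big)^{2\eta-1}\Big)\lesssim n^{2\eta-1}K^{2-6\eta}.
$$

For the Hankel term, let $\rho=(1-P_K)\tilde w_3$. The error matrix is $X=\frac12(\gamma_m\gamma_{m'}\rho(m+m'))_{m,m'}$. Using symmetry for its norm and the Cauchy–Schwarz inequality for its trace, we get

$$
\|X\|_F^2+|\operatorname{tr}X|^2\lesssim\|\rho\|_{\ell^2}^2\sum_{m>K}m^{-4\eta}\lesssim n^{2\eta-1}K^{2-6\eta}.
$$

By (13), both changes have $L^q$ norm $O(q\ell^\eta K^{1-3\eta})$. This proves the $L^q$ bound in (B2).

Finally, $\sum_{m>K}|\beta_m|\lesssim K^{1-\eta}$ and $\|\tilde w_3\|_{\ell^2}\lesssim1$. Thus (14) and both projection errors are uniformly $O(K^{1-\eta})$. Since $I$ is uniformly bounded, (B2) follows.

### 4.5. Proof of assumptions (B3) and (B4)

We return to the full expansion. Let $\mathsf D_m=\gamma_m^{-1}\partial_{y_m}$, so that $\mathsf D_ma=\phi_m$. Differentiating (2) gives

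$$
\mathsf D_mg=-\int_DW\phi_m,\qquad W=(F-\xi)^2a^{-2}. \tag{15}
$$

Integration by parts gives

$$
\int_{-1}^1\psi(t)L_1(t)\,\frac{dt}2=\frac1{\sqrt3}\int_{-1}^1\psi'(t)\,\frac32(1-t^2)\,\frac{dt}2 .
$$

Hence, for distinct $m_0,\dots,m_k$ and $k\ge0$,

$$
\Gamma_g(m_0,\dots,m_k)=\int_U\Big(\int_D\phi_{m_0}\,(-1)^k\mathsf D_{m_1}\cdots\mathsf D_{m_k}W\,dx\Big)\prod_{i=0}^k\tfrac32(1-y_{m_i}^2)\,d\mu. \tag{16}
$$

The last product is a probability density bounded by $(3/2)^{k+1}$.

For each fixed order, the $\mathsf D$-derivatives of $I_0$ and $I_1$ are bounded uniformly in $y$ and in the indices. The same holds for $\xi$, because $I_0\ge1/a_+$. The Leibniz rule therefore gives

$$
(-1)^k\mathsf D_{m_1}\cdots\mathsf D_{m_k}W=\sum_{S\subset[k]}W_S\prod_{i\in S}\phi_{m_i},\qquad W_{[k]}=(k+1)!\,(F-\xi)^2a^{-k-2}. \tag{17}
$$

Here every $W_S$ has the form $(\alpha_0+\alpha_1F+\alpha_2F^2)a^{-2-|S|}$, where the $\alpha_i$ do not depend on $x$ and are bounded in terms of $k$.

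In particular, (17) is uniformly bounded and does not depend on $m_0$. The Cauchy–Schwarz inequality in (16), followed by Bessel's inequality in $m_0$, proves (B4).

For (B3), note that $y\mapsto a(\cdot,y)$ is continuous from the compact space $U$ into $C[0,1]$. For fixed $k$, all functions $W_S$ thus lie in one compact subset of $C[0,1]$. Their cosine coefficients therefore tend to zero uniformly.

Let $m_0=m_1+\dots+m_k$. The product $\phi_{m_0}\prod_{i\in S}\phi_{m_i}$ is the average of $2^{|S|}$ cosines, with frequencies

$$
\sum_{i\in[k]\setminus S}m_i+\sum_{i\in S}(1\pm1)m_i .
$$

This frequency vanishes if $S=[k]$ and all signs are negative. In every other case, it is at least $\min_im_i$. Consequently, as $\min_im_i\to\infty$, the inner integral in (16) equals

$$
2^{-k}(k+1)!\int_D(F-\xi)^2a^{-k-2}\,dx+o(1),
$$

uniformly in $y$. Since $F$ is not constant, $\min_{t\in\mathbb R}\int_D(F-t)^2>0$. This proves (B3).

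### 4.6. The number of parameters

Let $g_{\le M}(y)=g(y_1,\dots,y_M,0,0,\dots)$. The following bound is related to the doubled truncation rate for expectations in [14].

**Lemma 8.** *We have $\|g-g_{\le M}\|_2\lesssim M^{-\min\{2\eta-1,\ \eta+3/2\}}$. If $\eta>4$, then every function $v$ of $y_1,\dots,y_M$ satisfies $\|g-v\|_2\gtrsim M^{-\eta-3/2}$.*

*Proof.* By (2), it suffices to prove the first bound for $I=\int_Dh/a$, and we may assume $M\ge2$. Put $w=ha_{\le M}^{-2}$. Since $\|a-a_{\le M}\|_{L^2(D)}^2\lesssim M^{1-2\eta}$,

$$
\int_D\frac ha-\int_D\frac h{a_{\le M}}=-\sum_{m>M}\gamma_my_m\tilde w(m)+O(M^{1-2\eta}).
$$

The sum has $L^2(\mu)$ norm at most $CM^{-\eta}\sup_y\operatorname{dist}_{L^2(D)}(w,\mathcal C_M)$.

Approximate both factors of $w$ in $\mathcal C_{\lfloor M/2\rfloor}$. For $h$, the error is $O(M^{-3/2})$, because $\tilde h(i)=O(i^{-2})$. For $a_{\le M}^{-2}$, estimate (7) with $\delta=M^{-\eta}$ gives a bounded approximation with error $O(M^{1-\eta})$. Their product lies in $\mathcal C_M$, which proves the first bound.

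If $\eta>4$, then $a(\cdot,y)$ is uniformly bounded in $C^3[0,1]$, and $a'(0)=a'(1)=0$. For even $m$, integration by parts gives

$$
\int_DW\phi_m=\frac{W'(1)-W'(0)}{\pi^2m^2}+O(m^{-3}),
$$

where

$$
W'(1)-W'(0)=\frac{2f(1)(F(1)-\xi)}{a(1)^2}+\frac{2f(0)\,\xi}{a(0)^2}.
$$

This quantity is bounded below by a positive constant, since $f>0$ and $0\le\xi\le F(1)$. By (16) with $k=0$, we get $|\hat g_{e_m}|\gtrsim m^{-\eta-2}$ for large even $m$. Summing the squares over $m>M$ proves the second bound. ∎

### 4.7. Proof of Theorem 1

*Polynomials.* We use the following result of [7], stated in this form in [4, Theorem 1.1]. Under uniform ellipticity, if $(\|\gamma_m\phi_m\|_{L^\infty})_m\in\ell^p$ with $0<p<1$, then $(\|\hat u_\nu\|_{H^1_0})_\nu\in\ell^p$.

Thus $\hat g\in\ell^p$ for every $p>1/\eta$. Stechkin's lemma gives every $L^2$ rate below $\eta-\frac12$. The matching lower bound follows from Theorem 6(1), since $k$ is arbitrary.

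*Upper bounds for trains.* Fix $s$ and $\theta$ as in Theorem 4, and choose

$$
M\asymp\varepsilon^{-1/\min\{2\eta-1,\ \eta+3/2\}},\qquad K\asymp\varepsilon^{-1/(s(1-\theta))}.
$$

Apply Theorem 4 to the truncated integrals with $h=1,F,F^2$. Together with Lemma 8, it gives $v\in\mathcal T(K,CK^{2s\theta})$ with $\|g-v\|_2\le\varepsilon$.

Now insert these values into (3), and let $s\uparrow3\eta-1$ and $\theta\downarrow0$. The three claimed upper bounds follow, because $2\eta-1>\frac{3\eta-1}2>\eta-\frac13$.

*Lower bounds for trains.* Theorem 6(2) gives

$$
n_{\rm rank}(\varepsilon)\gtrsim K_\varepsilon,\qquad n_{\rm sparse}(\varepsilon)\gtrsim K_\varepsilon^2,\qquad n_{\rm dense}(\varepsilon)\gtrsim K_\varepsilon^3 .
$$

This settles all cases except $n_{\rm sparse}$ for $\eta>4$. In that case, Lemma 8 forces $M\gtrsim\varepsilon^{-1/(\eta+3/2)}$, and a nonzero train has a nonzero entry in every component. The statement about trees is Theorem 6(3). ∎

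## 5. Consequences for the multilevel method

**Model classes.** For weights $\omega\ge1$, every element of the class $\mathcal M^1_{R,r,\omega}$ of [10, Section 4.2] has at most $r$ nonzero Legendre coefficients. Under (1), its approximation rate for $g$ in terms of $r$ is therefore at most $\eta-\frac12$, for every such choice of weights, ranks and truncation dimension.

The semi-sparse format of [10, 16] imposes sparsity on a single core. If its other components are stored as full arrays, Theorem 6(2) limits its rate in the storage to $\eta-\frac13$. Attaining $s_{\rm sparse}$ thus requires sparse storage along the train, without requiring the represented coefficient tensor to be equally sparse.

**Storage relative to one solve.** The work overhead of [10] compares the cost of all solves with that of one solve on the finest level. The same comparison can be made for the size of the surrogate.

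Let $\eta>\frac32$. Then $u'=(\xi-F)/a$ is uniformly bounded in $H^1(D)$. The Galerkin solution $u_L$ with linear elements of width $2^{-L}$ has $2^L-1$ unknowns, and its QoI $g_L$ satisfies

$$
0\le g-g_L=\int_Da\,|u'-u_L'|^2\lesssim4^{-L}.
$$

Taking $\varepsilon=4^{-L}$ in Theorem 1 gives the following.

**Corollary 9.** *Assume (1) with $\eta>\frac32$. In each of the three formats, the least storage for $L^2(\mu)$ accuracy $4^{-L}$, divided by the number of finite element unknowns, is $2^{(2/s_\bullet-1+o(1))L}$.*

| Format | Ratio tends to $0$ if | Ratio tends to $\infty$ if | Ratio for $\eta=2$ |
|---|---|---|---|
| Sparse polynomials | $\eta>5/2$ | $\eta<5/2$ | $2^{L/3+o(L)}$ |
| Dense trains | $\eta>7/3$ | $\eta<7/3$ | $2^{L/5+o(L)}$ |
| Sparse trains | $\eta>5/3$ | $\eta<5/3$ | $2^{-L/5+o(L)}$ |

**Remark 10.** The lower bounds concern the untruncated expansion. For a fixed number of parameters, all three formats converge faster than any algebraic rate. The upper bounds use formula (2), and we make no claim for higher spatial dimensions. We also do not prove that a least squares method can find these trains from point evaluations.

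## Appendix A. Proof of Lemma 3

(a) Concatenate the states of the two trains and add their outputs in the last component. Ranks add, and the interior components are block diagonal. The profile $\lambda_m(K)$ is nondecreasing in $K$.

(b) Take Kronecker products of the components. Ranks and numbers of nonzero entries per row multiply. The mode size is $d_m+d_m'-1\le cc'$. Finally, $\lambda_m(K)\lambda_m(K')$ is bounded both by $KK'$ and by $\max\{1,(KK')^2/m\}$, and hence by $\lambda_m(KK')$.

For (c) and (d), use as the new state all monomials of degree $k$ in the entries of $\Phi_m$. The new ranks and mode sizes are

$$
R_m=\binom{r_m+k-1}{k},\qquad k(d_m-1)+1\le\min\{c^k,(k+1)^c\}.
$$

An old monomial with indices $i_1,\dots,i_k$ feeds into a new one with indices $j_1,\dots,j_k$ only if, after reordering, $G_m(i_l,j_l)\ne0$ for every $l$. If $m$ is not a power of two, this leaves at most $c^k$ nonzero entries per row.

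(c) We have

$$
R_m\le\Big(\frac{e(r_m+k)}k\Big)^k\le(2ec)^k\max\{1,\lambda_m(K)/k\}^k.
$$

If $\lambda_m(K)\le k$, this suffices. Otherwise $k<K$ and $\lambda_m(K)=K\min\{1,K/m\}$. Put $\tilde K=(K/k)^k$, so that $K\le k\tilde K$. Then

$$
(\lambda_m(K)/k)^k\le\tilde K\min\{1,K/m\}\le k\,\lambda_m(\tilde K)\le2^k\lambda_m(\tilde K).
$$

Since $4e<12$, the claim follows.

(d) We have $R_m\le(k+1)^{r_m}\le(k+1)^{cK}$. This also bounds the number of nonzero entries in each row. ∎

## Appendix B. Proof of Lemma 7

Repeated integration by parts shows that $(\tilde h(m))_{m\ge1}$ is a finite linear combination of the sequences $((\pm1)^mm^{-2j})_{m\ge1}$ with $j\ge1$. We use

$$
m^{-2j}=\frac1{(2j-1)!}\int_0^\infty t^{2j-1}e^{-mt}\,dt .
$$

The map $t\mapsto(t^{2j-1}e^{-mt})_{m\ge1}$ is holomorphic from the right half-plane into $\ell^2$. On the sector $|\arg t|\le\pi/4$, its norm is at most

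$$
\frac{|t|^{2j-1}}{e^{\operatorname{Re}t}-1}\lesssim e^{-\operatorname{Re}t/2}.
$$

Restricting the integral to $[2^{-N},2^N]$ therefore causes an $\ell^2$ error of $O(2^{-N})$.

Split this range into $2N$ dyadic intervals. Each has a Bernstein ellipse, with one fixed parameter, inside the sector. Gauss quadrature with $O(N)$ nodes thus has $\ell^2$ error $O(4^{-N})$ on each interval.

Take $N\asymp\log(1/\delta)$ sufficiently large, and let $Z$ consist of the numbers $\pm e^{-t}$, where $t$ runs over the $O(N^2)$ nodes. Define $h_\delta$ by the resulting cosine coefficients for $m\ge1$ and by $\tilde h_\delta(0)=\tilde h(0)$. Parseval's identity gives $\|h-h_\delta\|_{L^2(D)}\le\delta$. ∎
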